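# On the oscillations of the Elo rating system in large round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the logistic Elo system does when it is updated once per round-robin tournament and the number $N$ of players is large. Matches follow the Bernoulli model, and all results concern long temporal means. For equal players and a small K-factor, a transition occurs at an explicit number of players, about 70 when $K=20$. Our main theorem describes the ratings far beyond this threshold, for players whose tournament scores have a common mean and a common variance of order $N$. For fixed $K$ and $N\to\infty$, their ratings become uniformly distributed on an interval of length $KN/2$, and a tournament reverses the order of all but a fraction $O(N^{-1/2})$ of the pairs. For arbitrary win probabilities bounded away from 0 and 1, the root mean square jump of the ratings is still of order $KN$, with an explicit constant. The mean rank of a player nevertheless equals their expected number of wins up to $O(\sqrt N)$.

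**AMS Classification:** 60J20, 60K35, 91D30

**Key words:** Elo, round-robin tournament, Markov chain, oscillation, uniform law, edge of stability.

**Contents**

1. Introduction
2. Any number of players
3. Equal players, $N$ comparable to $N_c$
4. Equal powers, $N\gg N_c$
5. No constraint on the powers

## 1 Introduction

The Elo system [6] corrects a rating in proportion to the difference between the score obtained and the score forecast. In a round-robin tournament, this correction can be made after each match or once at the end. Krifa, Spinelli and Junca [11] simulate both rules and observe that the first one fluctuates less. They mostly use the second, go up to 200 players, and draw a histogram of the ratings. The contractivity condition that they state for $K$ does not involve the number of players.

This raises a question. *What does the rating list look like when more and more players join the tournament and $K$ is unchanged?* We prove the following results for the logistic bonus function, in temporal mean.

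- For equal players and small $K$, there is a threshold $N_c=2/(Kb'(0))$.
  - Below it the forecasts are accurate, and above it they oscillate (Theorem 3.1).
  - If $K\to0$ and $N/N_c$ has a finite limit larger than 1, the players split into finitely many rating classes (Proposition 3.2).
- Suppose that the tournament scores have a common mean and a common variance of order $N$, and that $N\gg 1+N_c$. Then the histogram of the ratings is flat, of width $KN/2$, and a tournament turns the list almost completely upside down (Theorem 4.1). This is the main result.
- For any win probabilities bounded away from 0 and 1, with $K$ fixed and $N$ large, we compute the size of the jumps and the mean ranks (Theorem 5.1).

Most of the mathematical literature lets each player have at most one match per update [1, 4, 16]. For uniform matchmaking, bounded Bradley–Terry strengths and small $K$, the mean rating error is then bounded uniformly in $N$ [4]. Nozawa [15] shows that rating-based matchmaking spreads out equal players, by a different mechanism, and finds the order of the spread. Round-robin updates are studied through contractions in [10], and Chan [2] finds that the best $K$ depends strongly on $N$. The closest observation is due to Langholf [12, Examples 3.7 and 4.10]. He shows with two players that a long rating period can cause overshooting and prevent convergence.

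The value $N_c$ is the classical stability limit of a gradient step. Deterministic logistic regression undergoes period doubling at this limit [14]. Gradient descent is also known to adjust its curvature to this limit in many problems, a phenomenon called the edge of stability [3, 5, 13]. To our knowledge, no earlier work determines the distribution of the ratings beyond the limit.

The model is set up in the rest of this section. Section 2 proves the identity on which the paper rests. Sections 3, 4 and 5 treat equal players, equal powers and arbitrary powers.

### 1.1 The Elo system updated after each tournament

There are $N\ge2$ players. In tournament $n$, player $i$ scores $S_{ij}^n\in\{0,1\}$ against player $j$, and

$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(S_{ij}^n-b(D_{ij}^n)\big),\qquad D_{ij}^n=R_i^n-R_j^n. \tag{1}$$

The bonus function is $b(u)=1/(1+e^{-cu})$, with $c=\ln 10/400$. The sum of the ratings is conserved, so we take a deterministic $R^0$ with sum zero. We set

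$$N_c=\frac{2}{Kb'(0)}=\frac 8{cK}. \tag{2}$$

For $K=20$ this gives $N_c\simeq69.5$.

### 1.2 The Bernoulli model

We have $S_{ji}^n=1-S_{ij}^n$ and $E(S_{ij}^n)=p_{ij}$, and distinct matches are independent. No transitivity is assumed. As in [11], the **power** of player $i$ is $p_{i\cdot}=\sum_{j\neq i}p_{ij}$. The centered tournament score, its mean and its variance are

$$W_i^n=\sum_{j\ne i}\Big(S_{ij}^n-\frac12\Big),\qquad w_i=p_{i\cdot}-\frac{N-1}2,\qquad \sigma_i^2=\sum_{j\ne i}p_{ij}p_{ji}. \tag{3}$$

The powers are all equal exactly when $w=0$.

### 1.3 Temporal means

We average over $T$ tournaments, and sometimes also over the pairs:

$$\mathbb M[Z^n]=\frac1T\sum_{n=0}^{T-1}E(Z^n),\qquad \mathbb A[Z_{ij}^n]=\binom N2^{-1}\sum_{i<j}\mathbb M[Z^n_{ij}].$$

With $|\cdot|$ the Euclidean norm, the effect of the initial ratings is measured by

$$\tau=\frac1T\Big(N+\frac{|R^0|^2}{K^2N^2}\Big). \tag{4}$$

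For equal initial ratings, $\tau=N/T$.

The sorted coordinates of $x\in\mathbb R^N$ are $x_{[1]}\ge\dots\ge x_{[N]}$. We put $v_k=(N+1)/2-k$, so that $|v|^2=(N^3-N)/12$. A pair is **reversed** by tournament $n$ if $D_{ij}^nD_{ij}^{n+1}<0$.

## 2 Any number of players

### 2.1 The update as a gradient step

Let $\varphi=b-1/2$ and $B(u)=c^{-1}\ln\cosh(cu/2)$. The function $B$ is even and strictly convex, $B'=\varphi$, and

$$\frac{|u|}2-m\le B(u)\le u\varphi(u)\le\frac{|u|}2,\qquad m=\frac{\ln2}c\le KN_c. \tag{5}$$

Define

$$F(x)=\sum_{i<j}B(x_i-x_j),\qquad \Gamma(x)=\frac12\sum_{i<j}|x_i-x_j|=\sum_kv_kx_{[k]}.$$

Since $\langle\nabla F(x),z\rangle=\sum_{i<j}\varphi(x_i-x_j)(z_i-z_j)$, we have

$$\Gamma(x)-\frac{mN^2}2\le F(x)\le\langle\nabla F(x),x\rangle,\qquad |\langle\nabla F(x),z\rangle|\le\Gamma(z). \tag{6}$$

With $g^n=\nabla F(R^n)$, the update (1) reads

$$R^{n+1}=R^n-Kg^n+KW^n. \tag{7}$$

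Squaring gives

$$E\big(|R^{n+1}|^2\mid R^n\big)=|R^n|^2-2K\langle g^n-w,R^n\rangle+K^2|g^n-w|^2+K^2\sum_i\sigma_i^2. \tag{8}$$

### 2.2 Comparison with the reflected list

We compare $R^n$ with $-R^{n+1}$. The natural tool is the Bregman divergence

$$d(a,u)=B(a)-B(u)-\varphi(u)(a-u)\ge0,\qquad H(y,x)=\sum_{i<j}d(y_i-y_j,\,x_i-x_j).$$

Set $H^n=H(-R^{n+1},R^n)$. This quantity penalizes the pairs which are not reversed, because (5) gives

$$d(-u',u)\ge B(u')+|\varphi(u)|\,|u'|\qquad\text{if }uu'\ge0. \tag{9}$$

**Proposition 2.1 (Reflection identity)** *Let $\Psi(x)=|x|^2-KF(x)$. For all $K$, $N$ and $(p_{ij})$,*

$$KH^n=\Psi(R^n)-\Psi(R^{n+1})+K\langle W^n,R^n+R^{n+1}\rangle. \tag{10}$$

*Consequently,*

$$\mathbb M[H^n]\le K\sum_i\sigma_i^2+\mathbb M\big[\langle w,R^n+R^{n+1}\rangle\big]+KN^2\tau. \tag{11}$$

**Remark 2.1** Without scores, the reflected update $x\mapsto K\nabla F(x)-x$ is a gradient step of size 1 for $\Psi$, and $\nabla^2\Psi\le2I$. Thus (10) is the classical descent lemma, with its exact remainder, applied after a change of sign.

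*Proof:* Write $x=R^n$ and $x'=R^{n+1}$. As $F$ is even, $H^n=F(x')-F(x)+\langle g^n,x+x'\rangle$. Substituting $Kg^n=x-x'+KW^n$ gives (10).

Next, $E\langle W^n-w,x+x'\rangle=K\sum_i\sigma_i^2$. We also have $\Psi(R^0)\le|R^0|^2$ and, for every $z$,

$$\Psi(z)\ge|z|^2-K|v||z|\ge-K^2N^3/48.$$

Summing (10) over $n$ gives (11). $\square$

**The contribution of the noise** Suppose that $w=0$. Put

$$y^n=Kg^n-R^n,\qquad \eta_{ij}=-K(W^n_i-W^n_j).$$

Then $-R^{n+1}=y^n-KW^n$, and the variables $\eta_{ij}$ are centered and independent of $R^n$. Hence

$$E(H^n\mid R^n)=H(y^n,R^n)+\sum_{i<j}J_{ij}(y_i^n-y_j^n),\qquad J_{ij}(u)=E\,B(u+\eta_{ij})-B(u). \tag{12}$$

All the terms are nonnegative, by convexity. Moreover,

$$\operatorname{Var}\eta_{ij}=K^2(\sigma_i^2+\sigma_j^2+2p_{ij}p_{ji})\le K^2N/2.$$

We will also use that the Fourier transform $\widehat{b'}(t)=(\pi t/c)/\sinh(\pi t/c)$ is positive.

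## 3 Equal players, $N$ comparable to $N_c$

In this section $p_{ij}=1/2$ for all pairs. The error of the forecast $b(D_{ij}^n)$ is then $\varphi(D_{ij}^n)$, and its square is at most $1/4$. Inequality (11) becomes

$$\mathbb A\big[d(-D_{ij}^{n+1},D_{ij}^n)\big]\le\frac K2(1+8\tau). \tag{13}$$

### 3.1 The two update rules

**Theorem 3.1 (Threshold)** *Let $p_{ij}=1/2$ and $N_c\ge8$. Let $\mathcal E$ be any limit point of $\mathbb A[\varphi(D^n_{ij})^2]$ as $T\to\infty$.*

*(a) If $N<N_c$, then $\mathcal E\le\dfrac1{2(N_c-N)}$.*

*(b) For every $N$, $\ \mathcal E\ge\dfrac14\Big(1-\dfrac{N_c+2}N\Big)$.*

*(c) For every $N$, $\ \limsup_{T\to\infty}\mathbb A\big[(\varphi(D_{ij}^n)+\varphi(D_{ij}^{n+1}))^2\big]\le2/N_c$.*

*(d) Suppose instead that the ratings are updated after each match, along any fixed calendar. Then the mean squared forecast error over the matches played has upper limit at most $1/(2(N_c-2))$, for every $N$.*

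**Remark 3.1** Take $K=20$. The error in (d) is below $0.0075$, and the bound in (b) exceeds this for all $N\ge74$. In that range, for equal players, this proves the observation of [11] about the two rules. For $N=200$ we get $\mathcal E\ge0.16$. By (c), the correlation between two consecutive forecast errors is then at most $-1+1/(N_c\mathcal E)<-0.9$. Parts (a) and (d) are standard energy estimates, included for comparison.

*Proof:* (a) Write $\varphi_{ij}=\varphi(D_{ij}^n)$ and $g=g^n$. Since $g$ has sum zero, $\sum_{i<j}(g_i-g_j)^2=N|g|^2$. The Cauchy–Schwarz inequality applied to $|g|^2=\sum_{i<j}\varphi_{ij}(g_i-g_j)$ then gives $|g|^2\le N\sum_{i<j}\varphi_{ij}^2$.

Also $u\varphi(u)\ge\varphi(u)^2/b'(0)$. By (8), the conditional mean increment of $|R^n|^2$ is therefore at most

$$K^2\sum_{i<j}\Big(\frac12-(N_c-N)\varphi_{ij}^2\Big).$$

It remains to sum over $n$.

(d) For a single match between $i$ and $j$, the same computation bounds the increment by $K^2(1/2-(N_c-2)\varphi_{ij}^2)$.

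(c) Since $\varphi$ is odd and $b'(0)$-Lipschitz, $d(-u',u)\ge(\varphi(u)+\varphi(u'))^2/(2b'(0))$. Now apply (13).

(b) All the $\eta_{ij}$ have the same law. Write $\eta$ for one of them and $J_*$ for $J_{ij}$. With $s=\sin^2(Kt/2)$, the characteristic function of $\eta$ is

$$\chi(t)=\cos^{2N-4}(Kt/2)\cos(Kt)=(1-s)^{N-2}(1-2s)\le e^{-Ns}\le\frac1{1+Ns}.$$

Hence $1-\chi\ge Ns\chi$.

Let $U$ be independent of the scores, with the triangular density on $[-K,K]$, and set $L(u)=K^2E\,b'(u+\eta+U)$. The functions $J_*$ and $L$ decay exponentially, and

$$\widehat{J_*}=\widehat{b'}\,\frac{1-\chi}{t^2},\qquad \widehat L=\widehat{b'}\,\frac{4s\chi}{t^2}.$$

Thus $J_*-NL/4$ is positive definite. As $L(0)\ge0$, every $y\in\mathbb R^N$ satisfies

$$\frac N4\sum_{i\ne j}L(y_i-y_j)\le\sum_{i\ne j}J_*(y_i-y_j)+NJ_*(0).$$

Take $y=y^n$. The sum on the right is controlled by (12) and (13), and

$$J_*(0)\le \tfrac12 b'(0)\operatorname{Var}\eta=\frac{KN}{2N_c}.$$

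On the left we use $(\ln b')''\ge-c^2/2$ and $E(U^2)=K^2/6$. Jensen's inequality gives

$$E\,b'(u+U)\ge e^{-c^2K^2/24}\,b'(u),\qquad b'=\frac c4(1-4\varphi^2).$$

Since $y_i^n-y_j^n+\eta_{ij}=-D^{n+1}_{ij}$, we obtain

$$\mathbb A\big[1-4\varphi(D_{ij}^{n+1})^2\big]\le\frac{e^{8/(3N_c^2)}}N\Big((1+8\tau)N_c+\frac N{N-1}\Big).$$

For $N_c\ge8$ and $N>10$, we have $e^{8/(3N_c^2)}\le1+3/N_c^2$ and $N/(N-1)\le1.1$. Therefore

$$\mathbb A\big[1-4\varphi(D_{ij}^{n+1})^2\big]\le(1+8\tau)\frac{N_c+2}N. \tag{14}$$

For $N\le10$ this inequality is trivial. Letting $T\to\infty$ proves (b). $\square$

### 3.2 Rating classes

**Proposition 3.2 (Finitely many classes)** *Let $p_{ij}=1/2$ and $R^0=0$. Let $N\to\infty$, with $K$ and $T$ chosen so that $N/N_c\to\kappa\in(1,\infty)$ and $T/N\to\infty$. Let $\mu_N$ be the empirical distribution of $R^n$ at an independent uniform time $n\in\{0,\dots,T-1\}$.*

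*The laws of the random measures $\mu_N$ are tight. Every limit $\mu$ almost surely has finite support, and its expected number of atoms is at least $\kappa$.*

*Proof:* Here $KN\to8\kappa/c$. By (6), (8) and $|g^n|^2\le N^3$, we have $\mathbb M[\Gamma(R^n)]=O(N^2)$. A vector with sum zero satisfies $\sum_i|x_i|\le4\Gamma(x)/N$. So $E\int|x|\,d\mu_N$ is bounded, which gives tightness.

We have $y_i^n=h_N(R_i^n)$, where $h_N(x)=KN(\varphi*\mu_N)(x)-x$. Since $K\to0$, (12) and (13) imply

$$E\iint d\big(h_N(x)-h_N(z),\,x-z\big)\,\mu_N(dx)\,\mu_N(dz)\longrightarrow0.$$

By Skorokhod's representation, we may suppose that $\mu_N\to\mu$ almost surely along a subsequence. Then $h_N$ converges locally uniformly to $h(x)=(8\kappa/c)(\varphi*\mu)(x)-x$. Fatou's lemma and the strict convexity of $B$ show that $h(x)-x$ is constant on the support of $\mu$.

We conclude by analyticity, as is done for interaction equations in [8]. The function $\varphi$ is bounded and holomorphic in a strip, so $h(x)-x$ is analytic. It tends to $\mp\infty$ at $\pm\infty$. Its level sets are therefore finite.

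Let $a_1,\dots,a_M$ be the masses of the atoms. Then

$$\frac1M\le\sum_ka_k^2\le\iint\big(1-4\varphi(x-z)^2\big)\,\mu(dx)\,\mu(dz).$$

By (14), $E(1/M)\le1/\kappa$, and so $E(M)\ge\kappa$. $\square$

## 4 Equal powers, $N\gg N_c$

In this section we assume that, for some $\alpha>0$,

$$w=0,\qquad \sigma_1^2=\dots=\sigma_N^2=\sigma^2\ge\alpha N. \tag{15}$$

This covers equal players. It also covers every circulant matrix with entries bounded away from 0 and 1, which is the $N$-player form of the three-player cycle in [11]. Constants denoted by $C$ depend only on $\alpha$. The small parameter is

$$\delta=\Big(\frac{1+N_c}N\Big)^{1/3}+\tau. \tag{16}$$

### 4.1 The uniform law

**Theorem 4.1 (Uniform law and reversal)** *There are $\delta_0>0$ and $C$, depending only on $\alpha$, such that (15) and $\delta\le\delta_0$ imply*

$$\text{(a)}\qquad\mathbb M\Big[\frac1N\sum_{k=1}^N\Big|R^{n+1}_{[k]}-\frac K2\Big(\frac{N+1}2-k\Big)\Big|\Big]\le C\sqrt\delta\;KN,$$

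$$\text{(b)}\qquad\mathbb A\big[\mathbf 1\{D_{ij}^nD_{ij}^{n+1}\ge0\}\big]\le C\Big(\frac1{\sqrt N}+\frac{N_c}N\Big).$$

**Remark 4.1** By (a), the empirical distribution of the numbers $R_i^n/(KN)$ tends to the uniform law on $[-1/4,1/4]$ when $\delta\to0$. The convergence is in mean Wasserstein distance, averaged over time. For fixed $K$, equal initial ratings and $T\ge N^{4/3}$, the error is $O(N^{-1/6})$.

By (b), the player in place $k$ from the top moves near place $k$ from the bottom. Averaged over $k$ and over time, the discrepancy is $O(\sqrt N+N_c)$ places.

The proof sets two bounds against each other. The noise prevents the density of players, as seen by a typical player, from exceeding $2/K$. The update prevents the mean width of the list from exceeding $KN/2$. With $N$ players, only the uniform distribution satisfies both. Throughout, $\delta_0$ is taken sufficiently small.

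### 4.2 A bound on the density

By (11) and (15),

$$\mathbb M[H^n]\le KN\sigma^2+KN^2\tau\le KN^2. \tag{17}$$

**Proposition 4.2 (A common kernel)** *There is an even, continuous, nonnegative and positive definite function $J$, with $J\le J_{ij}$ for all pairs, such that*

$$A:=\int J\ge(1-C\delta)K^2\sigma^2,\qquad J(0)\le K\sigma,\qquad\int u^2J(u)\,du\le A\Lambda^2.$$

*Here $\Lambda=C_1(K\sqrt N+1/c)$, for an absolute constant $C_1\ge4$.*

*Proof:* We use the mean central limit theorem in the following form [9]. Let $\sum_k X_k$ be a sum of independent centered variables, with total variance $V$. Its 1-Wasserstein distance to the centered normal law of variance $V$ is at most $\sum_kE|X_k|^3/V$.

For $\eta_{ij}$ the summands are bounded by $2K$, so this distance is at most $2K$. Also $\operatorname{Var}\eta_{ij}\ge2K^2\sigma^2$. Let $\gamma$ be centered normal with variance $2K^2\sigma^2$, and put

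$$f(u)=E|u+\gamma|-|u|=2E(\gamma-|u|)^+,\qquad f_0=(f-2K)^+.$$

Increasing the variance of $\gamma$ increases $f$, and $E|u+\eta_{ij}|\ge|u|$. Hence

$$E|u+\eta_{ij}|-|u|\ge f_0(u).$$

If $Y$ has density $b'$, then $2B(u)=E|u-Y|-E|Y|$. It follows that $J_{ij}\ge J:=\frac12f_0*b'$.

The function $f_0$ is even, and it is convex and decreases to zero on $[0,\infty)$. By Pólya's criterion [7, Chapter XV], such a function is positive definite. Since $\widehat{b'}>0$, so is $J$.

We have $\int f=2K^2\sigma^2$ and, by scaling,

$$\int(f-f_0)\le(2K)^{2/3}\int f^{1/3}\le CK^2\sigma^{4/3}\le CN^{-1/3}K^2\sigma^2.$$

This gives the bound on $A$. Finally, $J(0)\le f(0)/2\le K\sigma$, and the inequality $J\le\frac12f*b'$ gives $\int u^2J\le CK^2\sigma^2(K^2\sigma^2+c^{-2})$ with an absolute constant. $\square$

We measure the density of the list by

$$\rho^n=\frac K{NA}\sum_{i,j=1}^NJ(y_i^n-y_j^n).$$

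**Proposition 4.3 (Density)** *We have $\mathbb M[\rho^n]\le2+C\delta$.*

*Moreover, consider disjoint groups of players, where group $a$ has $M_a$ members whose values $y_i^n$ lie in an interval of length $\lambda_a$. For every $t>\Lambda$,*

$$\rho^n\ge\frac KN\Big(1-\frac{\Lambda^2}{t^2}\Big)^2\sum_a\frac{M_a^2}{\lambda_a+2t}. \tag{18}$$

*Proof:* By (12), (17) and Proposition 4.2,

$$\mathbb M[\rho^n]\le\frac K{NA}\big(2KN\sigma^2+2KN^2\tau+NK\sigma\big)\le2+C\delta.$$

As $J\ge0$, it is enough to prove (18) for one group, keeping only the terms internal to that group. Let $\mu$ be the counting measure of its $M$ values. Let $\nu$ be Lebesgue measure on its interval, of length $\lambda$, enlarged by $t$ on both sides.

The bilinear form $Q(\mu,\nu)=\iint J(x-z)\,\mu(dx)\,\nu(dz)$ is positive semidefinite. Chebyshev's inequality gives $Q(\mu,\nu)\ge MA(1-\Lambda^2/t^2)$, and we have $Q(\nu,\nu)\le A(\lambda+2t)$. The result follows from $Q(\mu,\mu)\ge Q(\mu,\nu)^2/Q(\nu,\nu)$. $\square$

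### 4.3 A bound on the width

Let $\ell_k(x)$ be the mean of the $k$ largest coordinates of $x$ minus the mean of the $k$ smallest. It is a seminorm in $x$, and it is nonincreasing in $k$. Put $r=\lceil\delta N\rceil$, so that $r<N/2$.

**Proposition 4.4 (Width)** *We have $\mathbb M[\ell_r(y^n)]\le(1/2+C\delta)KN$.*

*Proof:* Write $x=R^n$, $y=y^n$ and $g=g^n$, so that $x+y=Kg$. Let $\Sigma_k$ denote the sum of the $k$ largest coordinates. On vectors with sum zero,

$$\sum_{k=1}^{N-1}\Sigma_k=\Gamma,\qquad k\ell_k=\Sigma_k+\Sigma_{N-k}.$$

By subadditivity, the numbers $e_k=\Sigma_k(x)+\Sigma_k(y)-K\Sigma_k(g)$ are nonnegative. We first bound their sum. By (6),

$$F(x)+F(y)=2F(x)+\langle g,y-x\rangle+H(y,x)\le K|g|^2+H(y,x)\le K\Gamma(g)+H(y,x).$$

Using (6) again,

$$\sum_{k=1}^{N-1}e_k=\Gamma(x)+\Gamma(y)-K\Gamma(g)\le H(y,x)+mN^2.$$

When $g_i$ is summed over $k$ players, the internal terms cancel. Hence $\Sigma_k(g)\le k(N-k)/2$, and for $k\le r$,

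$$k\big(\ell_r(x)+\ell_r(y)\big)\le kKN+e_k+e_{N-k}.$$

Summing over $k\le r$ gives

$$\ell_r(R^n)+\ell_r(y^n)\le KN+\frac2{r^2}\big(H(y^n,R^n)+mN^2\big). \tag{19}$$

By (12) and (17), the last term has temporal mean at most $2K(1+N_c)/\delta^2\le2\delta KN$. The same holds with horizon $T+1$.

Next, $y^n=KW^n-R^{n+1}$ and $\ell_r(z)\le\sqrt{2/r}\,|z|$. Since $E|W^n|\le N/2$ and $r\ge\delta^{-2}$,

$$E\,\ell_r(y^n)\le E\,\ell_r(R^{n+1})+\delta KN.$$

Consequently,

$$2\sum_{n=0}^{T-1}E\,\ell_r(y^n)\le\sum_{n=0}^TE\big(\ell_r(y^n)+\ell_r(R^n)\big)+T\delta KN\le(T+1)(1+3\delta)KN.$$

As $1/T\le\delta$, the proof is complete. $\square$

### 4.4 Proof of Theorem 4.1

**The two bounds are almost equalities** Fix $n$ and put

$$z=\frac{y^n}{KN},\qquad r'=N+1-r,\qquad l=\ell_r(z),\qquad s=l-(z_{[r]}-z_{[r']})\ge0.$$

For $r\le k\le r'$, split the places $r,\dots,r'$ into the groups $r,\dots,k$ and $k+1,\dots,r'$. Set

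$$a_1=\frac{k-r+1}N,\quad L_1=z_{[r]}-z_{[k]}+2\delta,\qquad a_2=\frac{r'-k}N,\quad L_2=z_{[k]}-z_{[r']}+2\delta.$$

Apply (18) with $t=\delta KN$. By (16) we have $\Lambda^2/t^2\le C\delta$, so

$$(1+C\delta)\rho^n\ge\frac{a_1^2}{L_1}+\frac{a_2^2}{L_2}.$$

Now use the identity

$$\frac{a^2}L=4a-4L+\frac{(a-2L)^2}L,$$

together with $a_1+a_2\ge1-2\delta$ and $L_1+L_2=l-s+4\delta$. With $X=\max_k|a_1-2L_1|$, we find

$$(1+C\delta)\rho^n\ge4-4l-24\delta+4s+\frac{X^2}{l+2\delta}. \tag{20}$$

Take temporal means. By Proposition 4.3 the left side is at most $2+C\delta$. By Proposition 4.4, $\mathbb M[4-4l]\ge2-C\delta$. The leading terms cancel, and

$$\mathbb M[s]\le C\delta,\qquad \mathbb M[X]^2\le\mathbb M\Big[\frac{X^2}{l+2\delta}\Big]\,\mathbb M[l+2\delta]\le C\delta.$$

**Proof of (a)** Let $\varepsilon_k=z_{[k]}-v_k/(2N)$. We compare each $\varepsilon_k$ with $\varepsilon_r$.

- For $r\le k\le r'$, the definition of $X$ gives $|\varepsilon_k-\varepsilon_r|\le X/2+2\delta$.
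- For $k<r$, we have $|\varepsilon_k-\varepsilon_r|\le(z_{[k]}-z_{[r]})+\delta$.
- For $k>r'$, we have $|\varepsilon_k-\varepsilon_{r'}|\le(z_{[r']}-z_{[k]})+\delta$.

The differences in parentheses add up to $rs$. Therefore

$$\frac1N\sum_k|\varepsilon_k-\varepsilon_r|\le\frac X2+3\delta+s.$$

Since $\sum_k\varepsilon_k=0$, the same quantity bounds $|\varepsilon_r|$. Thus $\mathbb M[N^{-1}\sum_k|\varepsilon_k|]\le C\sqrt\delta$, which is (a) with $y^n$ in place of $R^{n+1}$.

It also holds for $-y^n$, because $v_{N+1-k}=-v_k$. Finally, $R^{n+1}=-y^n+KW^n$, and sorting does not increase $\ell^1$ distances. The noise adds at most $K\sigma\le\delta KN$ to the bound.

**Proof of (b)** We first count the pairs with $|D_{ij}^{n+1}|>\Lambda$ which are not reversed. Since $\Lambda\ge4m$, each contributes at least $\Lambda/4$ to $H^n$, by (5) and (9). By (17), their mean number is at most $4KN^2/\Lambda\le N^{3/2}$.

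We then count all the pairs with $|D_{ij}^{n+1}|\le\Lambda$. For $a\in\mathbb Z$, let $M_a$ be the number of values $y_i^n$ in the cell $[a\Lambda,(a+1)\Lambda)$. Inequality (18) with $t=2\Lambda$ gives

$$\sum_aM_a^2\le9\Lambda N\rho^n/K.$$

Recall that $\operatorname{Var}\eta_{ij}\le\Lambda^2$. If $y_i^n$ and $y_j^n$ lie in cells $a$ and $a'$, Chebyshev's inequality gives

$$P\big(|D_{ij}^{n+1}|\le\Lambda\mid R^n\big)\le\frac C{1+(a-a')^2}.$$

As $2M_aM_{a'}\le M_a^2+M_{a'}^2$, the sum over all pairs is at most $C\sum_aM_a^2$. Its temporal mean is at most

$$C\Lambda N/K\le CN^2\big(N^{-1/2}+N_c/N\big).$$

Adding the two counts proves (b). $\square$

## 5 No constraint on the powers

We now allow $w\ne0$. The imbalance of the field is measured by the largest advantage of a group over the other players,

$$\omega=\max_{0<|I|<N}\ \frac1{|I|(N-|I|)}\sum_{i\in I,\ j\notin I}(2p_{ij}-1)\ \in[0,1]. \tag{21}$$

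Thus $\sum_{i\in I}w_i\le\omega|I|(N-|I|)/2$ for every group $I$. Summation by parts along the sorted coordinates gives

$$|\langle w,x\rangle|\le\omega\,\Gamma(x). \tag{22}$$

Taking $x=w$ shows that $|w|\le\omega|v|$. We set

$$q=\frac1{12}-\frac{|w|^2}{N^3}\ \ge\frac{1-\omega^2}{12},\qquad \theta=\frac{1+N_c}{\sqrt N},\qquad\overline D=\mathbb A\big[|D_{ij}^{n+1}|\big].$$

Let $\mathrm{rk}_i^n$ be the number of players listed below $i$ at time $n$, with ties broken by label.

**Theorem 5.1 (Arbitrary powers)** *Assume that $\sigma_i^2\ge\alpha N$ for all $i$. The following hold for all sufficiently large $T$, with constants depending only on $\alpha$.*

*(a) For each player, $\mathbb M[\mathrm{rk}_i^n]=p_{i\cdot}+O(\theta N)$.*

*(b) $\mathbb M\big[N^{-1}|R^{n+1}-R^n|^2\big]=(q+O(\theta))K^2N^2$.*

*(c) $(1-\omega)\overline D\le(2q+C\theta)KN$ and $(1+\omega)\overline D\ge(2q-C\theta)KN$.*

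*(d) $\mathbb A\big[|D_{ij}^{n+1}|\,\mathbf 1\{D_{ij}^nD_{ij}^{n+1}\ge0\}\big]\le\omega\overline D+C\theta KN$.*

**Remark 5.1** Fix $K$ and let $N\to\infty$. If all $p_{ij}$ lie in $[\epsilon,1-\epsilon]$, then $\omega\le1-2\epsilon$, so both the jumps and the gaps are of order $KN$. This includes $p_{ij}=b(\rho_i-\rho_j)$ with bounded true ratings $\rho_i$.

The last experiment of [11] draws the $p_{ij}$, $i<j$, uniformly at random. For independent draws on $[0,1]$, Hoeffding's inequality gives $\min_i\sigma_i^2\ge N/7$ and

$$\omega\le4\max_i|w_i|/N=O\big(\sqrt{\ln N/N}\big),$$

with probability tending to 1. For such matrices $\overline D\sim KN/6$. Moreover, a fraction $1-o(1)$ of this mean gap comes from pairs which have just been reversed.

*Proof:* A sum of independent Bernoulli variables with variance $V$ has atoms of size $O(V^{-1/2})$. This follows by Fourier inversion from

$$|1-p+pe^{it}|\le e^{-2p(1-p)\sin^2(t/2)}.$$

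Given $R^{n-1}$ and $S_{ij}^{n-1}$, the variable $D_{ij}^n/K$ is a translate of such a sum, with $V\ge2\alpha N-1/2$. Since $1-b(|u|)\le e^{-c|u|}$, summing over the lattice gives

$$E\big(1-b(|D_{ij}^n|)\big)\le C\theta,\qquad n\ge1. \tag{23}$$

The vector with coordinates $\mathrm{rk}_i^n-(N-1)/2$ is a permutation of $v$. Its $i$th coordinate differs from $g_i^n$ by at most $\sum_{j\ne i}(1-b(|D^n_{ij}|))$. By (23), this difference has mean $O(\theta N)$. In particular, for $n\ge1$,

$$E|g^n|^2=(1/12+O(\theta))N^3.$$

By (6) and (22),

$$\langle g^n-w,R^n\rangle\ge(1-\omega)\Gamma(R^n)-mN^2/2. \tag{24}$$

So (8) gives $E|R^T|^2=O(T)$ when the other data are fixed. It follows from (7) that $\mathbb M[g^n]\to w$ as $T\to\infty$, which proves (a). It also follows that

$$\mathbb M\big[|g^n-w|^2\big]=(q+O(\theta))N^3. \tag{25}$$

Together with (7) and $\sum_i\sigma_i^2\le N^2/4$, this proves (b).

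For the rest, note that $\mathbb M[\Gamma(R^{n+1})]=N(N-1)\overline D/4$. The mean $\mathbb M[\Gamma(R^n)]$ differs from it by $o(1)$ as $T\to\infty$. The first inequality of (c) follows by summing (8) and using (24) and (25). The second follows from (25) and

$$K\,E|g^n-w|^2=E\langle g^n-w,R^n-R^{n+1}\rangle\le(1+\omega)\,E\big(\Gamma(R^n)+\Gamma(R^{n+1})\big).$$

Finally, (11) and (22) give

$$\mathbb A\big[d(-D_{ij}^{n+1},D_{ij}^n)\big]\le K/2+\omega\overline D+o(1).$$

Write $u=D_{ij}^n$ and $u'=D_{ij}^{n+1}$, so that $|u'|\le|u|+2KN$. If $uu'\ge0$, then (5) and (9) give

$$|u'|\le d(-u',u)+m+\big(1-b(|u|)\big)|u'|\le d(-u',u)+\frac2c+2KN\big(1-b(|u|)\big).$$

Averaging and using (23) proves (d). $\square$

## Conclusion

When the Elo ratings are updated once per round-robin tournament, the relevant parameter is the product $KN$. For equal players and small $K$, we found three regimes in temporal mean:

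- accurate forecasts when $N/N_c$ stays below a constant smaller than 1;
- oscillating forecasts and finitely many rating classes when $N/N_c$ has a finite limit larger than 1;
- a uniform list of width $KN/2$, almost completely reversed by a tournament, when $N/N_c\to\infty$.

The last regime holds for all matrices satisfying (15). We have not proved it for unequal powers, and in particular not for the random matrices of [11], for which we have only Theorem 5.1. The constants of Sections 4 and 5 are not explicit, so at $N=200$ only Theorem 3.1 gives numerical bounds.

For fixed $K$ and win probabilities bounded away from 0 and 1, mean ranks correctly sort players whose powers differ by a large multiple of $\sqrt N$. Whether mean ratings also do so beyond the threshold remains open.
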